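# THE RESOLUTION LIMIT OF GRADE METHODS FOR THE KULLBACK–LEIBLER INFORMATION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent samples of size $n$ are given, and the reference distribution is continuous but otherwise unknown. For a known periodic grade density with a fixed continuous profile and $\lambda$ periods, $\lambda/\sqrt n\to\infty$, the smallest asymptotic error of distinguishing it from the uniform density is found exactly. At fixed amplitude the error vanishes if and only if $\lambda=o(n^{5/4})$, although the Kullback–Leibler number does not depend on $\lambda$. Over a fixed Hölder ball of grade densities of order $s\le1$, the smallest detectable Kullback–Leibler number is shown to have the classical order $n^{-4s/(4s+1)}$ for $s\ge1/4$, but the larger order $n^{-5s/(2s+2)}$ for $s<1/4$. Consequences for uniformly consistent estimation, and for detection from three samples of equal size, are derived.

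## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from distribution functions $F_1$ and $F_2$, where $F_1$ is continuous and $F_2\ll F_1$. Write $G$ for the distribution function of $F_1(Y_1)$ and $g$ for its density, the *grade density*. The Kullback–Leibler number of $F_2$ with respect to $F_1$ is

$$\mathrm{KL}(g)=\int_0^1 g\log g .$$

Mielniczuk [7] inserted a rank histogram into this formula. He proved strong consistency for bounded $g$, and obtained a consistent detector when $g$ is also bounded away from zero and has a bounded derivative. These theorems concern a fixed $g$. They require bins much wider than $n^{-1/2}$, so oscillations of $g$ of frequency $\sqrt n$ or more are missed at sample size $n$ (Remark 4.1). We ask how fine an oscillation can be seen by any method.

For a class $\mathcal G$ of grade densities put

$$R_n(\mathcal G)=\inf_T\Big\{\sup_{F_1}\mathrm E_{F_1,1}T+\sup_{F_1,\ g\in\mathcal G}\mathrm E_{F_1,g}(1-T)\Big\}.$$

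Here $T$ runs over all randomized tests, $F_1$ runs over all continuous distribution functions, and $g\equiv1$ means $F_2=F_1$. We write $R_n(g)$ when $\mathcal G=\{g\}$. For $g(x)=1+a\cos 2\pi\lambda x$, with $0<a\le1$ and integers $\lambda$ such that $\lambda/\sqrt n\to\infty$, our main result reads

$$R_n(g)=2\Phi(-\sigma_n/2)+o(1),\qquad \sigma_n=\frac{a^2n^{5/2}}{4\pi\lambda\sqrt{\pi^2\lambda^2+4n^2}},\tag{1.1}$$

where $\Phi$ is the standard normal distribution function. If $F_1$ were known, $\lambda$ would play no role. The exponent $5/4$ comes from a cancellation. For $\lambda\gg n$, the sample labels of neighbouring observations have correlation of order $a^2(n/\lambda)^2$ rather than $a^2n/\lambda$, and this must exceed $n^{-1/2}$.

Estimators related to that of [7] are studied in [12] and [10], and estimation under smoothness of the density ratio alone in [5]. When $F_1$ is known, the smallest detectable value of $\int(g-1)^2$ over a Hölder ball is of order $n^{-4s/(4s+1)}$ (Ingster [6]). The same order holds for two samples whose densities are both Hölder [1].

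The closest earlier work is by Diakonikolas, Kane and Nikishkin [3]. They show that, in the worst case, order $k^{4/5}\varepsilon^{-6/5}+k^{1/2}\varepsilon^{-2}$ observations are necessary and sufficient to detect a discrepancy $\varepsilon$ on a union of $k$ intervals. The exponent $4/5$ thus appears there. So do a Ramsey reduction to ranks, which we adapt in Lemma 1, and the use of the runs statistic [11] at very fine scales. Their lower bound uses randomly generated pairs of distributions and holds up to constants. In (1.1) the alternative is a single analytic grade density known to the statistician, the dependence on the amplitude is different, and the constant is exact. To our knowledge, (1.1) and the change of rate at $s=1/4$ are new.

Section 2 proves (1.1) for a general profile. Hölder classes are treated in Section 3. In Section 4 we return to the estimation and detection problems of [7].

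It is convenient to work with a *mixed sample* of size $N$. Each observation is drawn from $F_2$ (label $+1$) or $F_1$ (label $-1$) according to a fair coin. Let $\xi_1,\dots,\xi_N$ be the labels, listed in increasing order of the observations. Put

$$H(x)=\frac{x+G(x)}2,\qquad \psi=\frac{g-1}{g+1}\circ H^{-1}.\tag{1.2}$$

The map $H\circ F_1$ makes the observations uniform on $[0,1]$, and an observation mapped to $t$ has a label with mean $\psi(t)$. For $g\equiv1$ the $\xi_j$ are independent fair signs. Hence their likelihood ratio is (cf. Hoeffding [4])

$$\Lambda=\mathrm E_U\prod_{j=1}^N\big(1+\xi_j\psi(U_{(j)})\big),\tag{1.3}$$

where the $U_{(j)}$ are uniform order statistics. The least sum of errors of a test based on the labels is $e_N(g)=\mathrm E\min(1,\Lambda)$, with the expectation taken over fair signs. The letters $c,C$ denote positive constants that may change from line to line.

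## 2. Exact error for a periodic grade density

We begin by showing that only the labels matter.

**LEMMA 1.** *Let $g$ be bounded and $N_\pm=2n\pm\lceil n^{2/3}\rceil$. Then*

$$e_{N_+}(g)-o(1)\le R_n(g)\le e_{N_-}(g)+o(1),$$

*where the terms $o(1)$ do not depend on $g$.*

*Proof.* Fix $n$, a test $T$ and $\eta>0$. For a set $S=\{s_1<\dots<s_{2n}\}$ of positive integers and a permutation $\pi$, let $T(S,\pi)$ be the average of $T$ over $\prod_j[s_{\pi(j)},s_{\pi(j)}+1)$. Rounding these numbers down to multiples of $\eta$ colours the sets $S$ with finitely many colours. By Ramsey's theorem there are an infinite set $\mathcal A$ and a $[0,1]$-valued function $T^*$ such that $|T(S,\pi)-T^*(\pi)|\le\eta$ for all $S\subset\mathcal A$ and all $\pi$.

Let $F_1$ be uniform on the unit intervals starting at the first $M$ elements of $\mathcal A$. Let $g_M$ be obtained by averaging $g$ over the intervals $((j-1)/M,j/M]$. Replacing $g$ by $g_M$ changes the expectation of any test by at most $n\int|g-g_M|$, which tends to $0$ as $M\to\infty$.

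Under $g_M$, and under the null hypothesis, the observations are conditionally independent and uniform in the unit intervals into which they fall. Two of them share an interval with probability $O(1/M)$. So for large $M$ the errors of $T$ are within $2\eta$ of those of the rank test $T^*$. The law of the ranks does not depend on $F_1$, and the ordered labels are sufficient for the ranks. Therefore $R_n(g)$ equals the least sum of errors of tests based on the ordered labels of the two samples.

Outside an event whose probability tends to $0$ and does not depend on $g$, a mixed sample of size $N_-$ can be drawn from the two samples. With a similar exception, deleting surplus labels of each kind at random from a mixed sample of size $N_+$ leaves the ordered labels of two samples of size $n$. ∎

The next lemma is the main step. All quantities in it may depend on $N$, and $\hat\chi_k=(2\pi)^{-1}\int_0^{2\pi}\chi(y)e^{-iky}dy$.

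**LEMMA 2.** *Let $\psi(t)=\chi(2\pi\lambda t)$, where $\lambda$ is a positive integer and $\chi$ is real, continuous and $2\pi$-periodic, with $\hat\chi_0=0$ and $|\chi|\le a\le1$. Put $\nu=N+1$, $w=2\pi\lambda/\nu$ and*

$$r(m)=\sum_{k\ne0}|\hat\chi_k|^2(1-ikw)^{-m},\qquad m\ge1 .$$

*Assume that, as $N\to\infty$,*

(1) *$Nw^2\to\infty$, and either $w$ is bounded or $w\to\infty$;*

(2) *$Na^4=O(w^2+w^4)$ and $N\sum_m r(m)^2\to\sigma^2<\infty$.*

*Then, for fair signs, $\Lambda$ converges in law to $e^W$ with $W\sim\mathcal N(-\sigma^2/2,\sigma^2)$. In particular, $\mathrm E\min(1,\Lambda)\to2\Phi(-\sigma/2)$.*

*Proof.* Here $\|\cdot\|$ denotes the $\ell^2$ norm or the operator norm. The assumptions give $a/w\to0$.

*Step 1: the end labels.* If $w\to\infty$, put $\ell=0$. If $w$ is bounded, choose integers $\ell=o(N)$ with $\ell w^2\to\infty$ and $\ell a^2\to0$. Let $\Lambda'$ be (1.3) with the first $\ell$ and the last $\ell$ labels set to $0$. Given the $U_{(j)}$, the factors in (1.3) are independent and nonnegative with mean $1$. Hence

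$$\mathrm E|\Lambda-\Lambda'|\le\big((1+a^2)^{2\ell}-1\big)^{1/2}\to0 .$$

*Step 2: a Fourier representation.* We have $\Lambda'=f_\xi(\nu)/f_0(\nu)$, where

$$f_\xi(x)=e^{-x}\int_{0<s_1<\dots<s_N<x}\ \prod_j\big(1+\xi_j\chi(ws_j)\big)\,ds$$

and $f_0$ is the gamma density with shape $\nu$. Let $\Gamma_j$ be the partial sums of independent standard exponential variables, and put

$$\hat f_j(\theta)=\mathrm E_\Gamma\Big[e^{i\theta\Gamma_{j+1}}\prod_{h\le j}\big(1+\xi_h\chi(w\Gamma_h)\big)\Big].$$

Then $\hat f_N$ is the Fourier transform of $f_\xi$. Moreover, $\hat f_0(\theta)=(1-i\theta)^{-1}$ and

$$\hat f_j(\theta)=(1-i\theta)^{-1}\Big[\hat f_{j-1}(\theta)+\xi_j\sum_l\hat\chi_l\,\hat f_{j-1}(\theta+lw)\Big].\tag{2.1}$$

The series converges absolutely by the Cauchy–Schwarz inequality, and the identity follows by approximating $\chi$ with its Fejér means.

We read (2.1) as a recursion for the vectors $(\hat f_j(\theta+kw))_{k\in\mathbb Z}$, $|\theta|\le w/2$, in the spirit of Nagaev's operator method [8]. Put

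$$z_k=z_k(\theta)=\frac{1-i\theta}{1-i\theta-ikw},\qquad D=\mathrm{diag}(z_k),\qquad (Av)_k=\sum_l\hat\chi_lv_{k+l},\qquad q=(z_k^{\ell+1})_k .$$

Then $z_0=1$ and $\|D\|\le1$. If $v$ is identified with $\sum v_ke^{-iky}$, then $A$ is multiplication by $\chi$, so $\|A\|\le a$.

Renumber the $N'=N-2\ell$ remaining labels as $\xi_1,\dots,\xi_{N'}$, and define

$$v_0=q,\qquad v_j=D(I+\xi_jA)v_{j-1},\qquad V(\theta)=\sum_kq_k\big[(I+\xi_{N'}A)v_{N'-1}\big]_k .$$

By (2.1), $\sum_k\hat f_N(\theta+kw)=(1-i\theta)^{-\nu}V(\theta)$. By Cauchy–Schwarz, the sum of the moduli of these terms is bounded in $\theta$, so $\hat f_N$ is integrable. Since $w\nu\in2\pi\mathbb Z$, Fourier inversion gives

$$\Lambda'=\frac1{2\pi f_0(\nu)}\int_{-w/2}^{w/2}e^{-i\theta\nu}(1-i\theta)^{-\nu}V(\theta)\,d\theta .\tag{2.2}$$

*Step 3: bounds on the operators.* Whenever $|z_k|<1$,

$$(\ell+1)|z_k|^{2\ell+2}\le\sum_{m\ge1}|z_k|^{2m}=\frac{1+\theta^2}{k^2w^2+2kw\theta}.\tag{2.3}$$

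For $|k|\ge2$ the denominator is at least $k^2w^2/2$. As $(\ell+1)w^2\to\infty$, this gives $\|q\|\le C$. Also, $\mathrm E\|(I+\xi_jA)v_{j-1}\|^2\le(1+a^2)\mathrm E\|v_{j-1}\|^2$. Hence

$$\mathrm E|V(\theta)|^2\le C(1+a^2)^N\le C(1+\theta^2)^{N/2}\qquad\text{for }2a\le|\theta|\le w/2.\tag{2.4}$$

Until the end of Step 4 let $|\theta|\le\min(2,w/4)$. For large $N$ this range contains $[-2a,2a]$. All estimates are uniform in it unless $\theta$ is specified.

Let $e$ be the unit vector of index $0$, and let $R$ be $D$ with the entry $z_0$ replaced by $0$. The right side of (2.3) is now at most $10/(kw)^2$ for every $k\ne0$. Thus

$$\tau:=\sum_{m\ge1}\|R\|^{2m}\le\frac{10}{w^2},\qquad \varepsilon^2:=\|q-e\|^2\le\frac{40}{(\ell+1)w^2}\to0 .$$

Put $r_\theta(m)=(AR^mAe)_0=\sum_{k\ne0}|\hat\chi_k|^2z_k^m$, so that $r_0=r$. We claim that

$$N\|r_\theta\|^2=O(1),\qquad\text{and}\qquad N\|r_\theta-r\|^2\to0\ \text{ if }\theta=x/\sqrt\nu\text{ with }x\text{ fixed}.\tag{2.5}$$

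Suppose first that $w$ is bounded. Then $\|r_\theta\|^2\le a^4\tau=O(1/N)$. With $\kappa=|k|w$ we have $|z_k(\theta)-z_k(0)|\le2|\theta|\kappa/(1+\kappa^2)$. If $\varrho$ is the larger of $|z_k(\theta)|$ and $|z_k(0)|$, then $\sum_m m^2\varrho^{2m-2}\le2(1+10/\kappa^2)^3$. Therefore

$$\sum_m|z_k(\theta)^m-z_k(0)^m|^2\le C\theta^2(\kappa^{-4}+\kappa^{-2}).$$

So $N\|r_\theta-r\|^2\le CNa^4\theta^2w^{-4}=O(\theta^2/w^2)$, which proves (2.5) in this case.

Suppose next that $w\to\infty$. Put $\zeta=1-i\theta$, and let $J$ be diagonal with entries $1/(ik)$ for $k\neq0$ and $0$ for $k=0$. Then

$$R=-(\zeta/w)J-(\zeta/w)^2J^2+O(w^{-3}).$$

Let $\chi_1$ be the primitive of $\chi$ with mean zero. Its mean square is $\beta=\sum_{k\ne0}|\hat\chi_k|^2/k^2\le a^2$. We have

$$(AJAe)_0=0,\qquad (AJ^2Ae)_0=-\beta,\qquad (AJAJAe)_0=-\frac1{2\pi}\int_0^{2\pi}\chi\chi_1^2=0 .$$

The first identity holds because $|\hat\chi_k|=|\hat\chi_{-k}|$, and the last because $\chi\chi_1^2=(\chi_1^3/3)'$. Consequently,

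$$r_\theta(1)=\frac{\zeta^2\beta}{w^2}+O\Big(\frac{a^2}{w^3}\Big),\quad r_\theta(2)=-\frac{\zeta^2\beta}{w^2}+O\Big(\frac{a^2}{w^3}\Big),\quad \sum_{m\ge3}m|r_\theta(m)|^2=O\Big(\frac{a^4}{w^6}\Big),\tag{2.6}$$

$$(ARARAe)_0=O(a^3w^{-3}).\tag{2.7}$$

Since $Na^4=O(w^4)$, (2.5) follows from (2.6).

*Step 4: reduction to a scalar recursion.* Write $v_j=\mu_je+u_j$ with $(u_j)_0=0$. Then $\mu_0=1$, $\|u_0\|=\varepsilon$ and

$$\mu_j=\mu_{j-1}+\xi_j(Au_{j-1})_0,\qquad u_j=R^ju_0+\sum_{h\le j}\xi_hR^{j-h+1}Av_{h-1}.$$

The terms of the last sum are martingale differences. With $K=\max_j\mathrm E\|v_j\|^2\ge1$ we get

$$\mathrm E\|u_j\|^2\le\varepsilon^2+a^2\tau K=o(K).\tag{2.8}$$

Substitution gives

$$\mu_j-\mu_{j-1}=\xi_j\sum_{h<j}\xi_h\,r_\theta(j-h)\,\mu_{h-1}+\xi_jd_j,\tag{2.9}$$

where $d_j=(AR^{j-1}u_0)_0+\sum_{h<j}\xi_h(AR^{j-h}Au_{h-1})_0$. By orthogonality,

$$\sum_j\mathrm E|d_j|^2\le a^2\varepsilon^2(1+\tau)+\sum_{h=0}^{N'-1}\sum_{m\ge1}\mathrm E|(AR^mAu_h)_0|^2 .\tag{2.10}$$

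We show that this is $o(K)$. The first term tends to $0$. If $w$ is bounded, the double sum is at most $Na^4\tau\max_h\mathrm E\|u_h\|^2=o(K)$.

If $w\to\infty$, then (2.8) gives $\mathrm E\|u_h\|^2=O(Kw^{-2})$, so the terms with $m\ge2$ contribute $O(NKa^4w^{-6})=o(K)$. For $m=1$ and $h\ge1$ use

$$u_h=\xi_h\mu_{h-1}RAe+R(I+\xi_hA)u_{h-1}$$

together with (2.7). Each such term is $O(Ka^4w^{-6})$, so their sum is $o(K)$. The remaining term, with $m=1$ and $h=0$, tends to $0$.

The sequence $\mu_j$ is a martingale, so $\mathrm E|\mu_j|^2$ is nondecreasing. By (2.9),

$$\mathrm E|\mu_j|^2\le(1+2\|r_\theta\|^2)\,\mathrm E|\mu_{j-1}|^2+2\mathrm E|d_j|^2 .$$

With (2.5) and (2.8) this yields $K\le C+o(K)$. Hence $K\le C$, and (2.10) tends to $0$. Since $|V(\theta)-\mu_{N'}|\le2\varepsilon\|v_{N'-1}\|$, we also have

$$\mathrm E|V(\theta)|^2\le C.\tag{2.11}$$

Define $M_0=1$ and $M_j=M_{j-1}+\xi_j\sum_{h<j}\xi_hr(j-h)M_{h-1}$, and put $M=M_{N'}$. This martingale does not depend on $\theta$, and $\mathrm EM^2\le(1+\|r\|^2)^N$. Subtracting its recursion from (2.9), we obtain

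$$\mathrm E|\mu_j-M_j|^2\le(1+3\|r\|^2)\,\mathrm E|\mu_{j-1}-M_{j-1}|^2+3K\|r_\theta-r\|^2+3\mathrm E|d_j|^2 .$$

In view of (2.5),

$$\mathrm E|V(x/\sqrt\nu)-M|^2\to0\qquad\text{for every fixed }x.\tag{2.12}$$

*Step 5: integration.* Put $V(\theta)=0$ for $|\theta|>w/2$. The weight multiplying $V$ in (2.2) integrates to $1$ over the real line, and $f_0(\nu)\sim(2\pi\nu)^{-1/2}$. Hence

$$\mathrm E|\Lambda'-M|\le C\int_{\mathbb R}(1+x^2/\nu)^{-\nu/2}\,\mathrm E|V(x/\sqrt\nu)-M|\,dx .$$

By (2.4) and (2.11), the integrand is at most $C(1+x^2/\nu)^{-\nu/4}\le C/(1+x^2/4)$. By (2.12) and dominated convergence, the integral tends to $0$.

*Step 6: the law of $M$.* Solving the recursion gives

$$M=\sum_{p\ge0}\ \sum_{h_1<j_1<\dots<h_p<j_p}\ \prod_{t=1}^p r(j_t-h_t)\,\xi_{h_t}\xi_{j_t}.\tag{2.13}$$

Choose integers $b=o(N)$ with $b/(1+w^{-2})\to\infty$, and form $B=\lfloor N'/b\rfloor$ consecutive blocks of $b$ indices. Let $Q_t$ be the sum of $r(j-h)\xi_h\xi_j$ over the pairs $h<j$ in block $t$.

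We have $N\sum_m m\,r(m)^2=O(1+w^{-2})$. For bounded $w$ this follows from $\sum m\,r(m)^2\le a^4\tau(1+\tau)$, and otherwise from (2.6). Hence

$$B\,\mathrm EQ_1^2=B\sum_{m<b}(b-m)r(m)^2\to\sigma^2 .$$

The expansion of $\prod_t(1+Q_t)$ consists of some of the orthogonal terms in (2.13). Therefore

$$\mathrm E\Big(M-\prod_t(1+Q_t)\Big)^2\le(1+\|r\|^2)^N-(1+\mathrm EQ_1^2)^B\to0 .$$

The $Q_t$ are i.i.d. and centred. Bonami's inequality for polynomials of degree two in fair signs ([9], Chapter 9) states that $\mathrm EQ_1^4\le81(\mathrm EQ_1^2)^2$. Thus $B\,\mathrm EQ_1^4\to0$. It follows that $\sum Q_t\to\mathcal N(0,\sigma^2)$ in law, while $\sum Q_t^2\to\sigma^2$ and $\max|Q_t|\to0$ in probability. Expanding $\log(1+Q_t)$ completes the proof. ∎

**THEOREM 2.1.** *Let $\varphi\not\equiv0$ be a fixed real continuous $2\pi$-periodic function with mean zero and $|\varphi|\le1$, and put $c_k=|\hat\varphi_k|^2$. Let*

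$$g_n(x)=1+a_n\varphi(2\pi\lambda_nx),$$

*where $0<a_n\le1$ and the $\lambda_n$ are integers with $\lambda_n/\sqrt n\to\infty$. With $\omega=\pi\lambda_n/n$ put*

$$\sigma_n^2=na_n^4\sum_{k,l\ge1}\frac{c_kc_l\,k^2l^2}{\big((k-l)^2+k^2l^2\omega^2\big)\big((k+l)^2+k^2l^2\omega^2\big)} .\tag{2.14}$$

*Then $R_n(g_n)-2\Phi(-\sigma_n/2)\to0$.*

**Remark 2.1.** Bounding every term of (2.14) from above, and one nonzero diagonal term from below, gives

$$\sigma_n^2\asymp na_n^4/(\omega^2+\omega^4).\tag{2.15}$$

So for every profile, $R_n(g_n)\to0$ if and only if

$$a_n^2\big/\max\big(\lambda_nn^{-3/2},\ \lambda_n^2n^{-5/2}\big)\to\infty .$$

For $\varphi=\cos$, (2.14) reduces to (1.1). If moreover $a_n=a$ and $\lambda_n\sim\gamma n^{5/4}$, the limit of $R_n(g_n)$ is $2\Phi(-a^2/(8\pi^2\gamma^2))$.

*Proof.* We drop the index from $a_n$ and $\lambda_n$. Passing to subsequences, assume that $\sigma_n\to\sigma\in[0,\infty]$ and that $\omega$ is bounded or tends to infinity.

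Let $\sigma<\infty$. By Lemma 1 it suffices to verify the assumptions of Lemma 2 for $N\sim2n$, in which case $w\sim\omega$. Put $\varphi_1(y)=\int_0^y\varphi$. By (1.2), $\psi(t)=\chi(2\pi\lambda t)$, where

$$\chi\big(y+\tfrac a2\varphi_1(y)\big)=\frac{a\varphi(y)}{2+a\varphi(y)},\qquad\text{and hence}\qquad\int_0^{y+a\varphi_1(y)/2}\chi=\tfrac a2\varphi_1(y).\tag{2.16}$$

Thus $|\chi|\le a$ and $\hat\chi_0=0$. In view of (2.15), only $N\|r\|^2\to\sigma^2$ remains to be checked. Define $r^*$ like $r$, with $a\varphi/2$ in place of $\chi$. We show that $N\|r-r^*\|^2\to0$.

If $w$ is bounded, then $a\to0$, and $\sup|\chi-a\varphi/2|=o(a)$ by uniform continuity. So $\sum_k\big||\hat\chi_k|^2-a^2c_k/4\big|=o(a^2)$. Each sequence $((1-ikw)^{-m})_{m\ge1}$, $k\neq0$, has norm at most $1/w$. Hence $\|r-r^*\|=o(a^2/w)$, as required.

If $w\to\infty$, observe that $\int_0^{2\pi}\varphi_1^p(1+a\varphi/2)=\int_0^{2\pi}\varphi_1^p$ for $p=1,2$. By (2.16), the primitives of $\chi$ and of $a\varphi/2$ then have the same variance $\beta$. The expansion (2.6), with $\theta=0$, applies to both functions and gives $\|r-r^*\|=O(a^2w^{-3})$, as required.

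Finally,

$$\mathrm{Re}\sum_{m\ge1}(1-ikw)^{-m}(1-ilw)^{-m}=\frac{-kl}{(k+l)^2+k^2l^2w^2}.$$

Grouping the four terms $(\pm k,\pm l)$ shows that $N\|r^*\|^2$ equals (2.14) with $N/2$ and $w$ in place of $n$ and $\omega$. All terms of that sum are nonnegative, so $N\|r^*\|^2\sim\sigma_n^2$.

Now let $\sigma=\infty$. For given $a$ and $\lambda$, regard (2.14) as a function of the sample size $n'$. It is increasing, it is $O(n'^3/\lambda^2)$, and the ratio of consecutive values is at most $(1+1/n')^5$. So for any $0<\sigma'<\infty$ there are $n'\le n$, $n'\to\infty$, along which it tends to $\sigma'^2$. Since $R_n(g_n)\le R_{n'}(g_n)$, the finite case gives $\limsup R_n(g_n)\le2\Phi(-\sigma'/2)$. Let $\sigma'\to\infty$. ∎

**Remark 2.2.** For rank procedures, such as those of [7], the lower bound holds at every continuous $F_1$. For other procedures it holds in the worst case over $F_1$. The distribution supplied by Lemma 1 has a density, but may be very irregular.

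## 3. The smallest detectable information number

To obtain matching tests over a whole class, we use the following statistics of a mixed sample:

$$S_p=\sum_{h<j}(1-p)^{j-h-1}\xi_h\xi_j,\qquad0<p\le1 .$$

In particular, $S_1=\sum\xi_j\xi_{j+1}$ is equivalent to the number of runs. Extend $\psi$ by zero outside $[0,1]$, and put

$$\|\psi\|^2=\int\psi^2,\qquad\Psi(x)=\int_{-\infty}^x\psi,\qquad\Delta(t)^2=\int_{\mathbb R}\big(\Psi(x+t)-\Psi(x)\big)^2dx .$$

**LEMMA 3.** *For $N\ge8$ and every grade density,*

$$\mathrm ES_p=12\binom N4p^2\int_0^{1/p}(1-pt)^{N-4}\Delta(t)^2dt,\tag{3.1}$$

$$\mathrm ES_p\ge cN^3p\,\Delta(t_0)^2\qquad\text{for }0<t_0\le1/(Np),\tag{3.2}$$

$$\mathrm{Var}\,S_p\le CN\big(p^{-1}+p^{-2}\|\psi\|^2\big),\tag{3.3}$$

*where $c$ and $C$ are absolute constants.*

*Proof.* Given two observations mapped to $x$ and $y$, the number of observations between them is binomial with parameters $N-2$ and $|x-y|$. Thus

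$$\mathrm ES_p=\binom N2\iint\psi(x)\psi(y)(1-p|x-y|)^{N-2}dx\,dy .$$

For $0\le d\le1$,

$$(1-pd)^{N-2}=(N-2)(N-3)p^2\int_0^{1/p}(t-d)_+(1-pt)^{N-4}dt .$$

Since $\iint\psi(x)\psi(y)(t-|x-y|)_+\,dx\,dy=\Delta(t)^2$, we obtain (3.1).

The triangle inequality gives $\Delta(t_0)^2\le2\Delta(t)^2+2\Delta(t+t_0)^2$. Integrating over $0\le t\le1/(Np)$ yields

$$\int_0^{2/(Np)}\Delta(t)^2dt\ge\frac{\Delta(t_0)^2}{4Np}.$$

On this range $(1-pt)^{N-4}\ge e^{-2}$, and (3.2) follows.

Deleting the observation of rank $j$ decreases $S_p$ by $\xi_j(W_j+W_j')-pW_jW_j'$, where

$$W_j=\sum_{h<j}(1-p)^{j-h-1}\xi_h,\qquad W'_j=\sum_{h>j}(1-p)^{h-j-1}\xi_h .$$

By the Efron–Stein inequality ([2], Theorem 3.1), the variance is at most the sum of the mean squares of these differences. Given the order statistics, $W_j$ and $W'_j$ are independent, and both are bounded by $1/p$. Hence $\mathrm{Var}\,S_p\le C\sum_j\mathrm E(W_j^2+W_j'^2)$.

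The conditional variance of $W_j$ is at most $1/p$. By Young's convolution inequality, the squared conditional means of the $W_j$ sum to at most $p^{-2}\sum_j\psi(U_{(j)})^2$. The same holds for the $W_j'$, and (3.3) follows. ∎

Fix $0<s\le1$ and $G_0\ge2$. Let $\mathcal G(L,\delta)$ be the class of grade densities such that

$$g\le G_0,\qquad|g(x)-g(y)|\le L|x-y|^s,\qquad\mathrm{KL}(g)\ge\delta .$$

**THEOREM 3.1.** *Let $\delta_n>0$ and $\inf L_n>0$, and put*

$$\delta_n^*=\max\Big\{L_n^{2/(4s+1)}n^{-4s/(4s+1)},\ L_n^{2/(s+1)}n^{-5s/(2s+2)}\Big\}.$$

(1) *If $\delta_n/\delta_n^*\to\infty$, then $R_n(\mathcal G(L_n,\delta_n))\to0$.*

(2) *If $\delta_n/\delta_n^*\to0$ and $\delta_n\le1/8$, then $R_n(\mathcal G(L_n,\delta_n))\to1$.*

**Remark 3.1.** The first term is Ingster's. The second is the larger one exactly when $L_n>n^{s-1/4}$. For fixed $L$ it changes the order if and only if $s<1/4$. In that range the proof shows that a single cosine is as hard, in rate, as the whole class, and that counting runs attains the rate.

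*Proof.* Write $L=L_n$ and put

$$\lambda_*=\min\big\{(L^2n)^{2/(4s+1)},\ (L^2n^{5/2})^{1/(2s+2)}\big\}.$$

Then $\lambda_*\to\infty$ and $\delta^*_n=L^2\lambda_*^{-2s}$. If $L^2=yn^{2s-1/2}$, the two entries of the minimum are $ny^{2/(4s+1)}$ and $ny^{1/(2s+2)}$. The first is the smaller one when $y\le1$. Hence

$$\delta_n^*=\lambda_*^{1/2}/n\ \ \text{ if }\lambda_*\le n,\qquad\delta_n^*=\lambda_*^2/n^{5/2}\ \ \text{ if }\lambda_*>n.\tag{3.4}$$

To prove (1), draw a mixed sample of size $N=n$ from the data. Take $p=\min(1,\lambda_*/n)$ and $t_0=1/\lambda_*$. Reject the null hypothesis when $S_p>\gamma\sqrt{n/p}$, where $\gamma=(\delta_n/\delta_n^*)^{1/2}$. By Lemma 3 with $\psi=0$, the error of the first kind tends to $0$.

Let $g\in\mathcal G(L,\delta_n)$. Then

$$\delta_n\le\int(g-1)^2\le(G_0+1)\int\frac{(g-1)^2}{g+1}=2(G_0+1)\|\psi\|^2 .$$

By (1.2), $\psi$ is Hölder on $[0,1]$ with constant $4L$. Its average over $[x,x+t_0]\subset[0,1]$ is therefore within $4Lt_0^s=4\sqrt{\delta_n^*}$ of both $\psi(x)$ and $\psi(x+t_0)$. One of the intervals $[0,1-t_0]$ and $[t_0,1]$ carries at least half of $\int\psi^2$. Thus, for large $n$,

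$$\Delta(t_0)/t_0\ge\|\psi\|/\sqrt2-4\sqrt{\delta_n^*}\ge\|\psi\|/2 .$$

Now (3.2) and (3.4) give

$$\mathrm ES_p\ge cn^3p\lambda_*^{-2}\|\psi\|^2=c\,\frac{\|\psi\|^2}{\delta_n^*}\sqrt{n/p}\ge c'\gamma^2\sqrt{n/p}.$$

If $p=1$, then $\mathrm{Var}\,S_p\le Cn$. If $p<1$, then $\mathrm ES_p\ge cn\|\psi\|^2/p$. In both cases (3.3) yields

$$\frac{\mathrm{Var}\,S_p}{(\mathrm ES_p)^2}\le\frac C{\gamma^4}+\frac C{n\delta_n}\to0,$$

uniformly in $g$. Chebyshev's inequality proves (1).

To prove (2), put $a=\sqrt{8\delta_n}\le1$ and $\lambda=\lfloor(L/(2\pi a))^{1/s}\rfloor$. Then $\lambda/\lambda_*\to\infty$. Consider the density $1+a\cos2\pi\lambda x$, and the $2^\lambda$ densities $1\pm a\sin2\pi\lambda x$ with a sign chosen separately on each period. They are bounded by $2$ and have Hölder constant at most $2\pi a\lambda^s\le L$. Also $\mathrm{KL}\ge a^2/8$, because $x\log x-x+1\ge(x-1)^2/4$ on $[0,2]$. So they all belong to $\mathcal G(L,\delta_n)$.

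Along the indices with $\lambda_*>n$, apply Theorem 2.1 to the cosine. By (2.15) and (3.4), $\sigma_n^2\le Cn^5a^4/\lambda^4\to0$, so $R_n\to1$.

Along the other indices we use Ingster's argument [6]. Let $F_1$ be uniform and choose the signs at random. The second moment of the averaged likelihood ratio is at most

$$\cosh^\lambda\big(na^2/(2\lambda)\big)\le\exp\big(n^2a^4/(8\lambda)\big).$$

This tends to $1$ by (3.4), so again $R_n\to1$. ∎

## 4. Applications in estimation and detection

Consider the one-parameter family

$$g(x)=1+a\cos2\pi\lambda_nx,\qquad0\le a\le1,\tag{4.1}$$

with known integers $\lambda_n\to\infty$. Here $\mathrm{KL}(g)$ is a continuous function of $a$ alone. If $F_1$ is known, $2n^{-1}\sum\cos2\pi\lambda_nF_1(Y_j)$ estimates $a$ without bias and with variance at most $4/n$, whatever $\lambda_n$ is. The next theorem shows how much harder the two-sample problem is than the entropy problem to which [7] reduces it.

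**THEOREM 4.1.** *An estimator of $\mathrm{KL}(g)$ that is consistent in probability, uniformly over the family* (4.1) *and over continuous $F_1$, exists if and only if $\lambda_n=o(n^{5/4})$.*

**Remark 4.1.** Let $\hat g_n$ be the rank histogram of [7] with bin width $b_n$. The $F_1$-measure of each of its cells has mean $b_n+O(1/n)$ and variance $O(b_n/n)$. Under (4.1) we have $|G(x)-x|\le1/\lambda_n$. The conditions of Theorem 2.1 of [7] force $nb_n^2\to\infty$. So for $\lambda_n\ge\sqrt n$,

$$\mathrm E\int(\hat g_n-1)^2=O\big((nb_n)^{-1}+(\lambda_nb_n)^{-2}\big)\to0 .$$

Since $|x\log x|\le|x-1|+(x-1)^2$, the estimator of [7] then tends to $0$ in probability for every $a$. On this family, its range of frequencies can thus be extended from below $n^{1/2}$ to $o(n^{5/4})$, and no further.

*Proof.* Suppose that $\lambda_n\ge cn^{5/4}$ along a subsequence. For $a=1$, Theorem 2.1 keeps $R_n(g)$ away from $0$ along it. Since $\mathrm{KL}(g)\ge1/8$, comparing a uniformly consistent estimator with $1/16$ would give $R_n(g)\to0$, a contradiction.

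Conversely, let $\lambda=\lambda_n=o(n^{5/4})$. Draw a mixed sample of size $N=\min(n,\lfloor\lambda^{9/10}\rfloor)$, so that $N/\lambda\to0$ and $\lambda^4/N^5\to0$. The function $\Psi$ vanishes outside $[0,1]$. On $[0,1]$ it has period $1/\lambda$ and is bounded by $1/\lambda$. By the computation of $\beta$ after (2.16), its variance there is $a^2/(32\pi^2\lambda^2)$.

It follows that $\Delta(t)^2$ differs by $O(t/\lambda^2)$ from a function of period $1/\lambda$ that is bounded by $4/\lambda^2$ and has mean $a^2/(16\pi^2\lambda^2)$. The density $(N-3)(1-t)^{N-4}$ is monotone, is bounded by $N$, and has mean $1/(N-2)$. Integration by parts in (3.1) gives

$$\mathrm ES_1=\frac{N^3}{\lambda^2}\Big(\frac{a^2}{32\pi^2}+O\Big(\frac N\lambda+\frac1N\Big)\Big),$$

uniformly in $a$. By (3.3), $\mathrm{Var}\,S_1\le CN$. Therefore $32\pi^2\lambda^2S_1/N^3$, truncated to $[0,1]$, is uniformly consistent for $a^2$. It remains to substitute it into the continuous function of $a^2$ that gives $\mathrm{KL}(g)$. ∎

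In the detection problem, a third independent sample $Z_1,\dots,Z_n$ comes from $F_I$, and $I\in\{1,2\}$ is to be determined. In [7] the size of this sample tends to infinity first. Here all three samples have size $n$. Let $P_n(\mathcal G)$ be the minimax error probability over continuous $F_1$ and $g\in\mathcal G$, with the two values of $I$ equally likely.

**THEOREM 4.2.** *For every nonempty class $\mathcal G$,*

$$R_{2n}(\mathcal G)-\tfrac12\le P_n(\mathcal G)\le\tfrac12R_n(\mathcal G).$$

*Hence $P_n(\mathcal G(L_n,\delta_n))$ tends to $0$ in case* (1) *of Theorem 3.1 and to $1/2$ in case* (2)*. Moreover, $P_n\to1/2$ for any single known density* (4.1) *if $\lambda_n/n^{5/4}\to\infty$.*

*Proof.* For the upper bound, apply a two-sample test to the $X$'s and the $Z$'s, and decide $\hat I=2$ when it rejects.

For the lower bound, take any detector $\hat I$. Split two samples of size $2n$ into halves $X,X'$ and $Y,Y'$, and put

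$$T=\tfrac12\mathbf 1\{\hat I(X,Y,X')=1\}+\tfrac12\mathbf 1\{\hat I(X,Y,Y')=2\}.$$

If $F_2=F_1$, then $\mathrm ET=1/2$. Under $g$, $\mathrm E(1-T)$ is the error probability of $\hat I$. This proves the inequality. The remaining assertions follow from Theorems 3.1 and 2.1, since doubling $n$ changes $\delta_n^*$ and $\sigma_n$ only by bounded factors. ∎

**Remark 4.2.** The case $s=1$ corresponds to the bounded derivative assumed in Theorem 4.1 of [7]. For bounded grade densities with Lipschitz constant $L\ge1$ and $\mathrm{KL}(g)\ge\delta$, where $\delta\le1/8$, the threshold for the common sample size is of order

$$L^{1/2}\delta^{-5/4}+(L/\delta)^{4/5}.$$
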